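# The Price of Learning the Learning Rate of Gradient Descent in a Single Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive learning rates for online gradient descent are usually judged against a regret bound. We compare them with the actual cumulative loss of gradient descent with the best constant learning rate in hindsight. The losses are convex, Lipschitz, $\beta$-smooth and fixed in advance, the domain is bounded, and the competing rates lie in $[0,1/\beta]$.

For methods that adapt within a single run, see only their own losses and gradients, and use bounded step sizes, we show that the dimension-free minimax excess loss over $T$ rounds is $\Theta(T^{4/5})$. A scalar learning rate attains this rate, and neither momentum nor coordinate-wise rates improve on it. Side computations do help. With $k$ value-and-gradient evaluations per round, and $k$ at least of order $(\ln\ln T)^2$, the minimax excess loss is $T^{2/3}k^{-1/3}+\sqrt T$ up to a factor $\ln T$. The lower bounds use domains whose dimension grows with $T$.

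## 1 Introduction

Suppose that in each round $t=1,\dots,T$ a learner picks a point $x_t$ in a convex set $X$ and then pays $f_t(x_t)$ for a convex loss $f_t$. The basic strategy for this task is projected gradient descent,
$$x^\eta_{t+1}=\Pi\big(x^\eta_t-\eta\nabla f_t(x_t^\eta)\big),$$
where $\Pi$ is Euclidean projection onto $X$ and $\eta$ is the *learning rate*. Write $L_T^\eta=\sum_t f_t(x_t^\eta)$ for its cumulative loss. If the diameter and the gradient norms are at most 1, then [2]
$$L_T^\eta-\min_{u\in X}\sum_{t=1}^T f_t(u)\le\frac1{2\eta}+\frac{\eta T}2. \tag{1}$$
Optimising (1) gives $\eta=1/\sqrt T$, and methods such as AdaGrad [3] and MetaGrad [4] adapt to sharper bounds of this kind. When the data drift, however, a rate of constant order can beat every fixed point $u$ by a margin linear in $T$. Bounds like (1) then say little about the best tuning. The dynamic regret bound $O(\sqrt{T(1+P)})$ against paths of length $P$ [5] is also uninformative, since $x^\eta$ can have path length of order $\eta T$. Rules that adjust the rate during the run [6, 7] aim at the best actual performance, but do not guarantee it on arbitrary sequences.

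For exponential weights, Koolen, Van Erven and Grünwald [1] obtained such a guarantee. Their LLR algorithm plays one learning rate at a time and is as fast as a single run. Its regret is within a polylogarithmic factor of the actual regret of every rate in a wide range. We ask the same question for gradient descent. Its regret can be negative, so we measure the additive *excess loss*
$$\mathcal E_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{\eta\in[0,1]}L_T^\eta, \tag{2}$$
where the smoothness constant is normalised to 1.

Two new obstacles arise. Different rates see different gradients, so one run does not reveal what another would have done. Moreover, without strong convexity a run need not forget the rates that it used earlier.

Previous work avoids at least one of these obstacles. Han, Rakhlin and Sridharan [8] compete with families of regularised strategies on linear losses, where all runs see the same gradients. Lin *et al.* [9] select policies along one trajectory, assuming exponential forgetting. The covering bound of Hall and Willett [10] allows nonexpansive dynamics. Applied to gradient steps, it gives $\mathcal E_T=O(\sqrt{T\ln T})$ using on the order of $T$ parallel runs.

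**Main Contribution** We determine the price of tuning within one run. A *single-run tuner*, defined in Section 2.1, sees values and gradients only at its own iterates. It may use them to choose bounded coordinate-wise learning rates and momentum coefficients in any way. The minimax excess loss of such tuners, over all domains and dimensions, is
$$\Theta\big(T^{4/5}\big). \tag{3}$$
The upper bound uses plain gradient descent with a time-varying scalar rate. The matching lower bound is our main result.

We also determine what additional computation buys. For unrestricted learners that evaluate each loss and its gradient at $k$ points, the minimax excess loss is
$$T^{2/3}k^{-1/3}+\sqrt T \tag{4}$$
up to a factor $O(\ln T)$, once $k$ exceeds a threshold of order $(\ln\ln T)^2$. The lower bound in (4) holds for every $k\ge1$. Six evaluations per round already beat every single-run tuner by a power of $T$. Reaching $O(\sqrt T)$ requires $\Omega(\sqrt T)$ evaluations per round.

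**Computational Efficiency** The algorithm behind (3) uses one gradient, one loss value and one projection per round. The algorithm behind (4) compares distant rates with short runs and nearby rates with long runs.

**Outline** Section 2 defines the setting and both algorithms. Section 3 makes (3) and (4) precise, and Section 4 discusses what remains open. Most proofs are in the additional material.

## 2 Two Algorithms for Learning the Learning Rate

Both algorithms rest on one comparison between runs of gradient descent. We state it after fixing the setting.

### 2.1 The Gradient Descent Setting

An *instance* consists of a compact convex set $X\subset\mathbb R^d$ of diameter at most 1, a starting point $x^\circ=x_1^\eta\in X$, and convex functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$. Each $f_t$ is 1-smooth, meaning that its gradient is 1-Lipschitz, and satisfies $0\le f_t\le1$ and $\|\nabla f_t\|\le1$ on $X$. The losses are fixed in advance. The learner knows $X$, $x^\circ$ and $T$, and may randomise.

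A **$k$-query learner** commits to $x_t\in X$. It then observes $f_t$ and $\nabla f_t$ at up to $k$ adaptively chosen points of $X$, and receives no other feedback.

A **single-run tuner of gain $\Lambda$** starts at $x^\circ$, observes only $f_t(x_t)$ and $g_t=\nabla f_t(x_t)$, and updates
$$x_{t+1}=\Pi\Big(x_t-\sum_{s\le t}A_{t,s}\,g_s\Big),\qquad\sum_{s\le t}\|A_{t,s}\|\le\Lambda. \tag{5}$$
The $A_{t,s}$ are diagonal matrices, measured in operator norm. They may depend on all observations up to and including round $t$. This covers every rule for choosing a scalar rate in $[0,\Lambda]$. It also covers heavy-ball momentum and coordinate-wise rules with bounded effective rates.

**Lemma 2.1.** *Let $0\le\eta<2$ and $\alpha>0$. On an interval $P$ of rounds, let $x_t$ and $y_t$ follow gradient descent with rates $\eta+\alpha$ and $\eta$ respectively, from arbitrary points of $X$. Then*
$$\sum_{t\in P}\big(f_t(x_t)-f_t(y_t)\big)\le\frac1{2\alpha}+\frac{\alpha|P|}{2-\eta}.$$

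*Proof.* Put $d_t=x_t-y_t$, $g=\nabla f_t(x_t)$ and $e=g-\nabla f_t(y_t)$. Projection is nonexpansive, so
$$\|d_{t+1}\|^2\le\|d_t\|^2-2\alpha\langle g,d_t\rangle-2\eta\langle e,d_t\rangle+\|\alpha g+\eta e\|^2.$$
Convexity gives $\langle g,d_t\rangle\ge f_t(x_t)-f_t(y_t)$. Together with smoothness it also gives $\langle e,d_t\rangle\ge\|e\|^2$ [11, Theorem 2.1.5]. By convexity of the squared norm,
$$\|\alpha g+\eta e\|^2\le\frac{\alpha^2\|g\|^2}{1-\eta/2}+2\eta\|e\|^2.$$
The terms in $\|e\|^2$ cancel. Divide by $2\alpha$ and sum over $P$. □

For $\eta=0$ this is (1). The lemma is a close relative of the dynamic mirror descent bound [10], with the slower run supplying the dynamics.

We also use two standard facts.

**(H)** With $K$ experts, $n$ rounds and losses in $[0,1]$, exponential weights with rate $\gamma$ has regret at most $\ln(K)/\gamma+\gamma n/8$ [12]. Its regret is also nonnegative [1, Lemma 2.1]. For arbitrary nonnegative loss vectors $c_b$, its regret is at most $\ln(K)/\gamma+\frac\gamma2\sum_b\sum_u p_b(u)c_b(u)^2$, where $p_b$ denotes its weights. This last bound follows from $e^{-x}\le1-x+x^2/2$.

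**(B)** There is an $M$-armed bandit algorithm whose expected regret over $n$ rounds against each fixed arm is at most $\sqrt{8Mn}$. The loss vectors lie in $[0,1]^M$ and may depend on the arms played earlier [13, Chapter 5].

### 2.2 Choosing the Learning Rate in a Single Run

Lemma 2.1 holds from any starting point. Within $M^2$ rounds, a run can therefore match the average loss of a slightly smaller rate to accuracy $O(1/M)$, whatever it did before. This lets us use blocking, as in [14], without bounded memory.

**Algorithm 1.** Set $M=\lceil T^{1/5}\rceil$ and cut time into blocks of $M^2$ rounds. In each block:

1. Obtain an arm $i\in\{1,\dots,M\}$ from the bandit algorithm (B).
2. Continue gradient descent from the current point with rate $(i+1)/M$.
3. Report the loss of the block, divided by $M^2$, to the bandit algorithm.

This is a single-run tuner of gain 2.

### 2.3 Choosing the Learning Rate with Side Runs

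Divide $[0,1]$ into $m$ equal *cells* and fix integers $0=j_0<j_1<\dots<j_h$. Within a cell, the *nodes* of level $l$ are its $2^{j_l}$ equal subintervals. They form a tree under inclusion, with $N=2^{j_h}$ leaves. Put
$$B_l=\frac{2^{-j_l}}m,\qquad\tau_l=B_l^{-2},\qquad C_l=6B_{l-1}\tau_l,\qquad W=\max_{1\le l\le h}2^{3j_l-2j_{l-1}}.$$
The *level-$l$ blocks* are consecutive stretches of $\tau_l$ rounds, the last one cut off at $T$. Blocks of different levels are nested.

The *raw run* $y^v$ of a level-$l$ node $v$ is gradient descent with rate $\eta_v=\max v+B_l$, restarted at $x^\circ$ in each level-$l$ block.

Each node also has a *mixed run* $z^v$ and a *mixed loss* $\ell^v$. At the root these are $y_t^v$ and $f_t(y^v_t)$. For a level-$l$ node $w$ with parent $v$, they are
$$z_t^w=(1-\pi_t)z_t^v+\pi_ty_t^w,\qquad\ell_t^w=(1-\pi_t)\ell_t^v+\pi_tf_t(y_t^w).$$
Here $\pi_t$ comes from exponential weights on the two losses $\ell_t^v$ and $f_t(y_t^w)$, with rate $2B_l$, restarted in each level-$l$ block. By convexity, $f_t(z_t^w)\le\ell_t^w$. All these quantities are determined by the instance.

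For a level-$l$ block $b$, put $D_b(w)=\sum_{t\in b}(\ell_t^w-\ell_t^v)$. For a leaf $u$, let $D_b(u)$ be this quantity for its level-$l$ ancestor. A node counts as its own ancestor.

**Algorithm 2.** In each cell, keep weights $p$ on the leaves, initially uniform, and a current leaf $U\sim p$. Set $\gamma=\sqrt{\ln(N)/(432\,ThW)}$.

1. *Explore.* For every $l\ge1$ and every level-$l$ block $b$, draw a uniform level-$l$ node $V_b$. Run it and its ancestors during $b$.
2. *Update.* When $b$ ends, let $\hat c_b(u)=2^{j_l}(D_b(V_b)+C_l)$ for leaves $u$ below $V_b$, and $\hat c_b(u)=0$ otherwise. Multiply $p(u)$ by $e^{-\gamma\hat c_b(u)}$ and normalise. Keep $U$ with probability $e^{-\gamma\hat c_b(U)}$, and otherwise *redraw* it from the new $p$. Process simultaneous updates in a fixed order.
3. *Propose.* Call level $l\ge1$ *ready* if there has been no redraw since the first round of its current block. Level 0 is always ready. Propose the mixed run of the ancestor of $U$ at the deepest ready level.

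Play the average of the $m$ proposals under exponential weights, fed with their mixed losses and tuned for horizon $T$.

The estimates follow the multilevel Monte Carlo principle [15]. The lazy redrawing is the shrinking dartboard method [16].

### 2.4 Run Time and Storage

Algorithm 1 adds $O(T^{1/5})$ storage and one bandit update per block to gradient descent.

In Algorithm 2, every level shallower than a ready level is also ready. Each cell needs one query for its root, at most $h$ more for its proposal, and at most $l$ more for its level-$l$ exploration. The total is at most $m(h+1)(h+2)/2$ queries per round. The algorithm stores the active runs and $mN$ leaf weights.

## 3 Analysis of the Algorithms

We first show that a node and its parent have nearly equal mixed losses (Lemma 3.1). This controls the excess loss of Algorithm 2 (Lemma 3.2). For the lower bounds, we build a domain on which projection sorts nearby learning rates into separate coordinates (Lemma 3.3). Theorems 3.4 and 3.5 then give (3) and (4).

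Lemma 2.1 is one-sided: a slightly smaller rate could be much worse. Mixing repairs this, because the regret of exponential weights is both small and nonnegative.

**Lemma 3.1.** *Let $w$ be a level-$l$ node with parent $v$. For every prefix $P$ of a level-$l$ block,*
$$\Big|\sum_{t\in P}(\ell_t^w-\ell_t^v)\Big|\le C_l.$$

**Lemma 3.2.** *If $mN\le\sqrt T$, then on every instance Algorithm 2 satisfies*
$$\mathcal E_T\le\frac{7T}{mN}+42\sqrt{ThW\ln N}+\sqrt{\tfrac12T\ln m}.$$

Both lemmas are proved in Section A.1.

For the lower bounds, fix an integer $M\ge1$ and put
$$\varepsilon=\frac1{25M},\qquad\eta_i=\frac{M+i}{2M}\quad(i=1,\dots,M).$$
The *selector* $Q\subset\mathbb R^2\times\mathbb R^M$, with coordinates $(p,q)$, is the convex hull of the two *poles* $((0,\pm1),0)$ and the points
$$\bigg(\frac{(\pm\eta_i,\pm1)}{\sqrt{1+\eta_i^2}},\ \varepsilon e_i\bigg).$$
We say that the four points displayed have *label* $i$. On $Q$ we have $q\ge0$ and $\sum_iq_i\le\varepsilon$.

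**Lemma 3.3.** *Let $\sigma,\rho\in\{-1,1\}$, and consider projected steps on $Q$ with rate $\eta_i$.*

1. *From a pole, the gradient of $-\sigma p_1$ leads to a point with label $i$.*
2. *From a point with label $i$, any gradient with $p$-part $(0,-100\rho)$ and $q$-part of norm at most 1 leads to a pole.*

The proof is in Section B.1. With fair random signs, these linear losses have mean zero for every learner. The sorting therefore gives the learner nothing to exploit.

We can now state the main result. Below, $c$, $C$ and $T_0$ denote positive absolute constants.

**Theorem 3.4.**

*(a) On every instance, Algorithm 1 satisfies $\mathcal E_T\le17\,T^{4/5}$.*

*(b) Let $T\ge T_0$ and $1\le\Lambda\le\sqrt T$. For every single-run tuner of gain $\Lambda$, there is an instance of dimension $O(T)$ on which*
$$\mathcal E_T\ge c\,\Lambda^{-2/5}\,T^{4/5}.$$

The proofs are in Sections A.2 and B.2. The exponent can be read off from the construction. One of $M$ rates gains about $1/M$ per round, but only through a state that takes about $M^2$ rounds to build up. A drift shared by all rates changes on the same time scale. About $M^2$ build-ups are therefore needed to test one rate, and about $M^5$ rounds to find the right one.

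**Theorem 3.5.** *Let $T\ge T_0$.*

*(a) There is a threshold $k_0=O((\ln\ln T)^2)$ such that, for every $k\ge k_0$, Algorithm 2 with suitable parameters makes at most $k$ queries per round and satisfies, on every instance,*
$$\mathcal E_T\le C\big(T^{2/3}k^{-1/3}+\sqrt T\big)\ln T.$$
*With six queries per round it can achieve $\mathcal E_T\le C\,T^{14/19}\sqrt{\ln T}$.*

*(b) For every $k\ge1$ and every $k$-query learner, there is an instance of dimension $O(T)$ on which*
$$\mathcal E_T\ge c\big(T^{2/3}k^{-1/3}+\sqrt T\big).$$

The proofs are in Sections A.3 and B.3.

## 4 Discussion

On smooth convex losses, a single run can learn the best constant rate in $[0,1/\beta]$ without stationarity or strong convexity. With bounded gain, its worst-case price is of order $T^{4/5}$, and a few side runs lower the exponent.

Koolen *et al.* [1] close by asking how small a grid of rates can be. Our results answer the analogous question for gradient descent at additive accuracy $O(\sqrt T)$, up to logarithms. By Lemma 2.1, an arithmetic grid of $O(\sqrt T)$ rates suffices. Conversely, running exponential weights over any such grid of $k$ rates gives a $k$-query learner with excess loss $O(\sqrt{T(1+\ln k)})$. Theorem 3.5(b) then forces $k=\Omega(\sqrt T/\ln^{3/2}T)$. In particular, a grid of logarithmic size cannot suffice.

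Our lower bounds use specially built domains of growing dimension, and we have not determined the rates in fixed dimension. The restriction (5) is also used in the proof of Theorem 3.4(b). For a one-query learner that may jump anywhere in $X$, we only know that the minimax excess loss lies between the orders $T^{2/3}$ and $T^{4/5}$. Can such jumps replace side runs?

# Additional Material

## A Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 3.1 and 3.2

Write $\ell^v(P)=\sum_{t\in P}\ell_t^v$ and $F^v(P)=\sum_{t\in P}f_t(y_t^v)$. Let $w$ be a level-$l$ node with parent $v$. By (H), on every prefix $P$ of a level-$l$ block,
$$0\le\ell^w(P)-\min\{\ell^v(P),F^w(P)\}\le\frac{\ln2}{2B_l}+\frac{B_l\tau_l}4\le\frac1{B_l}. \tag{6}$$

*Proof of Lemma 3.1.* The upper bound follows from (6), since $1/B_l\le C_l$.

For the lower bound, split $P$ into at most $\tau_l/\tau_{l-1}$ prefixes $P'$ of level-$(l-1)$ blocks. We have $\eta_w\le3/2$ and $B_{l-1}/2\le\eta_v-\eta_w\le2B_{l-1}$. Hence
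$$\ell^v(P')\le F^v(P')+\frac1{B_{l-1}}\le F^w(P')+\frac6{B_{l-1}}.$$
The first inequality is (6) for $v$, and is trivial at the root. The second is Lemma 2.1. Summing gives $F^w(P)\ge\ell^v(P)-C_l$. The left inequality of (6) now gives $\ell^w(P)\ge\ell^v(P)-C_l$. □

*Proof of Lemma 3.2.* Fix $\eta\in[0,1]$ and a leaf $u\ni\eta$, and work in the cell of $u$. Write $[T]$ for the set of all rounds. Since $\tau_h\le T$, there are at most $2T/\tau_l$ blocks of level $l$.

*Approximation.* We have $B_h\le\eta_u-\eta\le2B_h$. By (6) and Lemma 2.1, on each level-$h$ block the mixed loss of $u$ exceeds the loss of $x^\eta$ by at most $3.5/B_h$. Thus
$$\ell^u([T])\le L_T^\eta+\frac{7T}{mN}. \tag{7}$$

*Selection.* Order the blocks of levels $1,\dots,h$ by their updates. Let $p_b$ and $U_b$ be the weights and the leaf just before the update for $b$.

Given the earlier explorations, $U_b$ has law $p_b$. This follows by induction: if $Z=\sum_{u'}p(u')e^{-\gamma\hat c(u')}$ and $p'$ denotes the new weights, then keeping contributes mass $Zp'$ and redrawing contributes $(1-Z)p'$.

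The draw $V_b$ is independent of $(p_b,U_b)$. By Lemma 3.1, for a level-$l$ block and every leaf $u'$,
$$\hat c_b(u')\ge0,\qquad\mathbb E\,\hat c_b(u')=D_b(u')+C_l\le2C_l,\qquad\mathbb E\,\hat c_b(u')^2\le4\cdot2^{j_l}C_l^2.$$
So (H) yields
$$\mathbb E\sum_b\big(D_b(U_b)-D_b(u)\big)\le\frac{\ln N}\gamma+4\gamma T\sum_{l=1}^h\frac{2^{j_l}C_l^2}{\tau_l}\le\frac{\ln N}\gamma+144\,\gamma ThW. \tag{8}$$

*Redraws.* The mixed loss of the proposal equals the root loss plus the child-minus-parent differences at the ready levels. Over a level-$l$ block $b$, the differences at level $l$ form a prefix sum for a single node.

This sum equals $D_b(U_b)$ unless a redraw occurs between the first round of $b$ and its update. In that case it exceeds $D_b(U_b)$ by at most $2C_l$. A redraw affects at most one block per level, and $C_l=6m\,2^{2j_l-j_{l-1}}\le3mW$. Each redraw therefore costs at most $6mhW$. The expected number of redraws is at most
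$$\sum_{l=1}^h\frac{2T}{\tau_l}\,2\gamma C_l=24\gamma T\sum_{l=1}^hB_{l-1}\le\frac{48\gamma T}m.$$

*Total.* The root loss plus $\sum_bD_b(u)$ equals $\ell^u([T])$. By (8) and the redraw bound, the expected mixed loss of the proposals exceeds this by at most
$$\frac{\ln N}\gamma+432\,\gamma ThW\le42\sqrt{ThW\ln N}.$$
Combine this with (7) and the regret $\sqrt{T\ln(m)/2}$ for averaging the cells. By convexity, the loss of the point played is at most the averaged mixed loss. □

### A.2 Proof of Theorem 3.4(a)

The claim is trivial for $T<4$. Otherwise $M^2\le T$, so there are $n\le2T/M^2$ blocks.

Define the loss of arm $i$ in a block as $M^{-2}$ times the loss that rate $(i+1)/M$ would incur there, starting from the learner's current point. This loss vector lies in $[0,1]^M$ and is determined by the earlier arms, so (B) applies.

Given $\eta\in[0,1]$, choose $i$ with $(i+1)/M-\eta\in[1/M,2/M]$. By Lemma 2.1, in every block the unnormalised loss of arm $i$ exceeds that of $x^\eta$ by at most $M/2+2M$. Using $M\le2T^{1/5}$,
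$$\mathcal E_T\le\tfrac52Mn+M^2\sqrt{8Mn}\le\frac{5T}M+4\sqrt{TM^3}\le17\,T^{4/5}.\qquad\square$$

### A.3 Proof of Theorem 3.5(a)

Put
$$\bar h=1+\lfloor\log_{3/2}\log_2T\rfloor,\qquad k_0=\frac{(\bar h+1)(\bar h+2)}2,\qquad m=\Big\lfloor\frac{\min\{k,\sqrt T\}}{k_0}\Big\rfloor.$$
Let $N=2^J$ be the largest power of two not exceeding $(T/m^2)^{1/3}$. For large $T$ we have $m\ge1$, $N\ge2$ and $mN\le\sqrt T$.

Define $j_l=J-\lfloor\frac23(J-j_{l-1})\rfloor$ until $j_h=J$. Then $h\le\bar h$, so there are at most $k$ queries per round. Also $3j_l-2j_{l-1}\le J+2$, so $W\le4N$. Lemma 3.2 gives
$$\mathcal E_T=O\big(T^{2/3}m^{-1/3}\sqrt{\bar h\ln T}\big).$$
The first claim follows because $k_0^{1/3}\bar h^{1/2}=O(\sqrt{\ln T})$.

For six queries, take $m=1$, $h=2$, $N=2^J$ within a factor 2 of $T^{5/19}$, and $j_1=\lceil3J/5\rceil$. Then $W\le8N^{9/5}$, and Lemma 3.2 gives the second claim. □

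## B Proofs of the Lower Bounds

We draw an instance at random, together with an index $I$, and bound the expected difference between the learner's loss and $L_T^{\eta_I}$. By averaging, some fixed instance is at least as bad.

Our losses will be convex and 1-smooth. Their values and gradients on $X$, and the diameter of $X$, will be bounded by an absolute constant $K\ge1$. To obtain an instance, replace $X$ by $X/(2K)$ and $f$ by $\frac12+f(2K\,\cdot)/(2K)^2$. This preserves smoothness, learning rates and gains, and divides loss differences by $(2K)^2$. We may therefore work without normalising.

Time is divided into $R=\lfloor T/2\rfloor$ *cycles* of two rounds. A leftover round has zero loss.

### B.1 Proof of Lemma 3.3

A point $x\in Q$ is the projection of $\tilde x$ if $\langle\tilde x-x,x'-x\rangle\le0$ for every other generating point $x'=(p',q')$ of $Q$.

The $p$-parts of the generating points are unit vectors. Since $\arctan$ has slope at least $1/2$ on $[0,1]$, their angles differ by at least $1/(4M)$. Their mutual distances are thus at least $1/(5M)$.

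*Part 1.* From the pole $((0,\rho'),0)$, the unprojected step is $((\sigma\eta_i,\rho'),0)$. Let $p$ be the unit vector along $(\sigma\eta_i,\rho')$, and let $\kappa=\sqrt{1+\eta_i^2}-1>1/10$. For $x=(p,\varepsilon e_i)$, the inner product is
$$-\frac\kappa2\|p'-p\|^2+\varepsilon^2-\varepsilon q_i'\le-\frac1{500M^2}+\frac1{625M^2}<0.$$

*Part 2.* Start at $(p,\varepsilon e_i)$ and take $x=(\bar p,0)$ with $\bar p=(0,\rho)$. The unprojected $q$-part has norm at most $1+\varepsilon$. Every other generating point has $\rho p_2'\le2/\sqrt5<0.9$. The inner product is therefore at most
$$\langle p-\bar p,p'-\bar p\rangle-100\eta_i(1-\rho p_2')+\varepsilon(1+\varepsilon)\le4-5+0.05<0.\qquad\square$$

### B.2 Proof of Theorem 3.4(b)

Hiding an advantage behind a common drift is an idea from bandits with switching costs [17, 18]. Here there is no switching cost, and gradients are observed. We must create the delay through the dynamics and also keep the gradients uninformative.

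**The domain.** Let $X=Q\times Y\times Z$, where
$$Y=\Big\{y\in\mathbb R^M:y\ge0,\ \sum_iy_i\le1\Big\},\qquad Z=\Big\{(z_1,\dots,z_R)\in(\mathbb R^2)^R:\sum_r\|z_r\|\le1\Big\}.$$
Projection acts on the three factors separately. Start at a pole with $y=0$ and $z=0$.

**The losses.** Draw the following independently:

- an index $I$, uniform on $\{1,\dots,M\}$;
- fair signs $\sigma_r,\rho_r,\omega_r$ and uniform angles $\varphi_r$;
- a stationary Gaussian sequence $w_r=\lambda w_{r-1}+\varepsilon\xi_r$, where $\lambda=\sqrt{1-\varepsilon^2}$ and $w_1,\xi_2,\xi_3,\dots$ are independent standard normal variables.

Put $\delta=\varepsilon/50$, and define
$$e(\varphi)=(\cos\varphi,\sin\varphi),\qquad\theta(w)=\tfrac\pi4-\tfrac12\arctan w,\qquad G(w)=\cos\theta(w).$$
Then $G>0$ and $0<G'\le\frac12$. Let $S:\mathbb R^2\to\mathbb R^2$ apply $a\mapsto16\sin(a/16)$ to each coordinate. The *hint* in cycle $r$ is the unit vector
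$$v_r(y)=e\big(\varphi_r+\omega_r\,\theta(w_r+\delta y_I)\big).$$
The losses are
$$
\begin{aligned}
f_{2r-1}&=-\sigma_rp_1+\tfrac14\big(\varepsilon^2\|y\|^2+\|z_r\|^2\big)-4\langle v_r(y),S(z_r)\rangle,\\
f_{2r}&=-100\rho_rp_2+\tfrac14\|q-\varepsilon y\|^2-\langle e(\varphi_r),z_r\rangle.
\end{aligned}
$$
The last term of $f_{2r}$ is the *prize*. A larger $y_I$ turns the hint towards the prize direction $e(\varphi_r)$.

The even losses are convex and $\frac12(1+\varepsilon^2)$-smooth. For the odd losses, use the variables $(\varepsilon y,z_r)$. The quadratic part has Hessian equal to half the identity. Since $|\theta'|,|\theta''|\le\frac12$, the Hessian blocks of the last term have norms at most

- $4/16$ in $z_r$;
- $2/50$ between $\varepsilon y_I$ and $z_r$;
- $4\cdot16\sqrt2\cdot\frac34/50^2<0.03$ in $\varepsilon y_I$.

These sum to less than $\frac12$. As $\varepsilon\le1$, the odd losses are convex and 1-smooth everywhere. All values and gradients on $X$ are bounded by an absolute constant.

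**What a tuner can do.** Gradients before round $2r-1$ vanish in the block $z_r$. Diagonal matrices preserve this. By symmetry, projection onto $Z$ keeps a zero block at zero. Hence $z_r=0$ in round $2r-1$, both for the tuner and for every fixed rate.

At $z_r=0$, the last term of $f_{2r-1}$ has value zero, $y$-gradient zero and $z_r$-gradient $-4v_r(y)$. Every observed $y$-gradient is therefore either $\frac12\varepsilon^2y$ or $\frac12\varepsilon(\varepsilon y-q)$, and has norm at most $\varepsilon^2$.

Let $y^r$ be the tuner's $y$-component in round $2r-1$. By (5) and $1-\lambda\le\varepsilon^2$,
$$\|y^r-\lambda y^{r-1}\|\le(2\Lambda+1)\varepsilon^2\le3\Lambda\varepsilon^2. \tag{9}$$

**What a tuner can learn.** Put $o_r=w_r+\delta y_I^r$ and $v_r=v_r(y^r)$. Because $\varphi_r$ is uniform, $v_r$ is uniform and independent of $I$, the past, $o_r$ and the signs of cycle $r$, jointly. The prize direction is $v_r$ rotated by $-\omega_r\theta(o_r)$. All feedback in cycle $r$ is thus determined by the past and by $(\sigma_r,\rho_r,\omega_r,v_r,o_r)$.

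Let $P_i$ be the law of these variables and the tuner's random seed, given $I=i$. Let $P_0$ be their law when $\delta$ is replaced by 0. These laws differ only in the conditional distribution of $o_r$ for $r\ge2$, since $y^1=0$. That distribution is normal with variance $\varepsilon^2$. Its mean is $\lambda o_{r-1}$ under $P_0$, and
$$\lambda o_{r-1}+\delta\,(y_i^r-\lambda y_i^{r-1})$$
under $P_i$. The chain rule and (9) give
$$\sum_{i=1}^M\mathrm{KL}(P_0\|P_i)=\frac{\delta^2}{2\varepsilon^2}\sum_{r=2}^R\mathbb E_0\|y^r-\lambda y^{r-1}\|^2\le\frac{\Lambda^2T}{M^4}.$$
Recall that $y_i^r\in[0,1]$ and $\sum_iy_i^r\le1$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,y_I^r\le\frac1M+\Lambda\sqrt{\frac T{M^5}}=:\zeta. \tag{10}$$

**The tuner's loss.** The terms with $\sigma_r$ and $\rho_r$ have mean zero, the quadratic terms are nonnegative, and the hint term vanishes. The tuner chooses $x_{2r}$ before learning anything about $\omega_r$. Averaging over $\omega_r$ with $v_r$ and $o_r$ fixed turns $e(\varphi_r)$ into $G(o_r)v_r$. The expected prize is therefore at least $-\mathbb E\,G(o_r)$. Writing $\bar G=\mathbb E\,G(w_1)$ and using $G'\le\frac12$ and (10),
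$$\mathbb E\sum_tf_t(x_t)\ge-R\bar G-\tfrac12R\delta\zeta. \tag{11}$$

**The loss of rate $\eta_I$.** By Lemma 3.3, this run is at a pole in odd rounds and has $q=\varepsilon e_I$ in even rounds. Its $y$-component remains a multiple of $e_I$. With $\mu=\eta_I\varepsilon^2/2\ge\varepsilon^2/4$, each cycle maps $y_I$ to $(1-\mu)^2y_I+\mu$. In round $2r-1$, therefore,
$$y_I=\frac{1-(1-\mu)^{2(r-1)}}{2-\mu},$$
which is at least $\frac14$ once $r\ge1+2/\varepsilon^2$.

The odd step sets $z_r=4\eta_Iv_r(y)$ before projection. The projection is $v_r(y)$ in block $r$ and zero elsewhere. Indeed, the residual in block $r$ is parallel to $v_r(y)$ and has norm $4\eta_I-1\ge1$, while every other residual block has norm at most 1. The proposed point thus maximises the inner product with the residual over $Z$.

The prize of this run is consequently $-G(w_r+\delta y_I)$. Its quadratic terms cost at most $\varepsilon^2/2=\delta/M$ per cycle, and its terms with $\sigma_r$ and $\rho_r$ have mean zero. With the absolute constant
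$$c_0=\tfrac14\Pr(|w_1|\le1)\min_{[-1,2]}G'>0,$$
we obtain
$$\mathbb E\,L_T^{\eta_I}\le-R\bar G-c_0\delta\Big(R-1-\frac2{\varepsilon^2}\Big)+\frac{R\delta}M. \tag{12}$$

**Choice of $M$.** Take $M=\lceil C'(\Lambda^2T)^{1/5}\rceil$, where the absolute constant $C'$ satisfies $C'^{-5/2}\le c_0/4$. Then $\zeta\le1/M+c_0/4$. Uniformly over $1\le\Lambda\le\sqrt T$, we have $M\to\infty$ and $\varepsilon^{-2}=O(T^{4/5})=o(R)$.

For $T\ge T_0$, subtracting (12) from (11) leaves at least $c_0\delta R/2$. This is at least $c\Lambda^{-2/5}T^{4/5}$. The dimension is $2+2M+2R=O(T)$. □

### B.3 Proof of Theorem 3.5(b)

**The term $\sqrt T$.** Let $X=[-\frac12,\frac12]$, $x^\circ=0$ and $f_t(x)=\frac12+\sigma_tx$, with fair signs $\sigma_t$. Every learner has expected loss $T/2$. Also $L_T^0=T/2$ and $L_T^1=T/2-\frac12\sum_{t\ge2}\sigma_{t-1}\sigma_t$. The products $\sigma_{t-1}\sigma_t$ are independent fair signs, so $\mathbb E\min\{L_T^0,L_T^1\}\le T/2-c\sqrt T$.

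It remains to treat $k\le c_1\sqrt T$, for a small absolute constant $c_1$. The learner can now jump, so we replace the slow state of Section B.2 by a secret that is revealed one bit per query.

**The instance.** Put
$$M=\max\{40,\lceil(128kT)^{1/3}\rceil\},\qquad n=M^2,\qquad a=\frac\varepsilon{40},\qquad b=\frac a{40}.$$
For small $c_1$ and large $T$ we have $n\le R/11$. Let $X=Q\times[-a,a]^n\times[-b,b]$, with coordinates $(p,q,y,z)$. Start at a pole with $y=0$ and $z=0$.

Draw independently a uniform index $I$, uniform strings $u^1,\dots,u^M\in\{-1,1\}^n$, and fair signs $\sigma_r,\rho_r,s_r$. Define
$$\kappa(y)=\frac{\langle u^I,y\rangle}{na},\qquad\mathcal C_j=\big\{(q,y')\in\mathbb R^M\times\mathbb R:\ q_i-u_j^iy'\le30a\ \text{ for all }i\big\}.$$
With $j\in\{1,\dots,n\}$ congruent to $r$ modulo $n$, the losses are
$$
\begin{aligned}
f_{2r-1}&=-\sigma_rp_1+\tfrac14\Big(32b\big(\kappa(y)-\tfrac12\big)-s_rz\Big)_+^2,\\
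f_{2r}&=-100\rho_rp_2+\tfrac12\operatorname{dist}^2\big((q,y_j),\mathcal C_j\big)-s_rz.
\end{aligned}
$$
Both are convex and 1-smooth, since $32b\|\nabla\kappa\|=0.8/M\le1$.

On $X$, constraint $i$ of $\mathcal C_j$ can be violated only if $q_i>29a$. All other coordinates of $q$ are then below $11a$. The violation $\nu=q_i-u_j^iy_j-30a$ is at most $11a$. Projecting onto this one half-space moves $y_j$ by $\nu/2$, which leaves all other constraints satisfied. So the distance term equals $\nu^2/4$, with $q$-gradient $\nu e_i/2$ and $y_j$-gradient $-u_j^i\nu/2$.

**The loss of rate $\eta_I$.** By Lemma 3.3, $q=40a\,e_I$ in even rounds, so $\nu\ge9a$. The step raises $u_j^Iy_j$ by at least $9a/4$, and projection clips it to $a$.

Each odd round lowers every $u_j^Iy_j$ by at most
$$\tfrac12\cdot17b\cdot\frac{32b}{na}=\frac{0.17\,a}n.$$
Every coordinate is refreshed once in $n$ cycles, so $\kappa(y)\ge\frac34$ in round $2r-1$ whenever $r>n$. That round then moves $s_rz$ at least a quarter of the way towards a value of at least $8b$. After clipping, $s_rz=b$.

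The quadratic terms cost at most $\frac14(17b)^2+\frac14(11a)^2\le31a^2\le b/16$ per cycle. Hence
$$\mathbb E\,L_T^{\eta_I}\le-b(R-2n)+\frac{bR}{16}. \tag{13}$$

**The learner's loss.** Couple the game with a *null game* in which the quadratic term of the odd rounds is deleted. Call an odd-round query a *hit* if it has $\kappa(y)>\frac14$. The two games give identical answers before the first hit.

In the null game, say that a query in round $2r$ *opens* the bit $u_j^i$ if $q_i>29a$. Each query opens at most one bit. All answers are determined by the opened bits and the signs $\sigma_r,\rho_r,s_r$, and do not depend on $I$.

At most $8kT/n\le M/16$ strings ever have $n/8$ or more bits opened. The probability that $u^I$ is among them is at most $1/16$.

Now consider a query made while fewer than $n/8$ bits of $u^I$ are open. Given $I$, the history and the opened bits, the remaining bits are independent and fair. A hit requires their contribution to $\langle u^I,y\rangle/a$ to exceed $n/8$. By Hoeffding's inequality this has probability at most $e^{-n/128}$. Since $M\ge40$,
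$$\Pr(\text{some hit})\le\frac1{16}+\frac{M^3}{128}e^{-M^2/128}\le\frac18.$$

In the null game, $x_{2r}$ is independent of $s_r$. In the real game, the term $-s_rz$ therefore has expectation at least $-2b/8$. The other linear terms have mean zero, and the quadratic terms are nonnegative. The learner's expected loss is thus at least $-bR/4$.

By (13) and $n\le R/11$, the expected excess loss is at least $bR/2$. This is at least $c\,T^{2/3}k^{-1/3}$. The dimension is $3+M+n=O(T)$. □
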